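# A Short Proof of Last-Iterate Convergence of RTCFR to Approximate Extensive-Form Perfect Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward Transformation Counterfactual Regret Minimization (RTCFR) solves a perturbed two-player zero-sum game through a sequence of regularized problems. The main theorem of Ren, Sun, Ma, Zhang and Wang states that, when each problem is centered at the saddle point of the previous one, the saddle points and the iterates converge to an $\epsilon$-Extensive-Form Perfect Equilibrium. Their argument passes through normal-form games, a mirror-descent reformulation and a metric subregularity bound.

We give a direct proof from one identity for counterfactual values and one inequality for regret matching, each proved in a few lines. The only outside result is Brouwer's fixed-point theorem. The proof covers every regularization weight, treats Regret Matching and Regret Matching+ together, and does not assume a unique equilibrium. We also show that suitably chosen finite stage lengths can replace exact saddle points.

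## 1 Introduction

A Nash Equilibrium (NE) of an Extensive-Form Game (EFG) may prescribe poor play after a mistake. Selten's Extensive-Form Perfect Equilibrium (EFPE) [17] removes this defect by forcing every action to have probability at least $\epsilon$ and letting $\epsilon$ tend to zero. An equilibrium of the game with a fixed $\epsilon$ is called an $\epsilon$-EFPE.

Ren et al. [14] compute an $\epsilon$-EFPE without averaging strategies. Their algorithm, RTCFR, adds to each counterfactual value a *Reward Transformation (RT)* term that pulls the local strategy toward a reference. A stage with a fixed reference is called an RT Bilinear Saddle-Point Problem (RT-BSPP), and its solution becomes the next reference. Their main result [14, Theorem 11] is the asymptotic last-iterate convergence of this scheme.

The difficulty is that the payoff is bilinear in sequence-form strategies, whereas the RT term acts on behavioral strategies. As a result, a stage need not be strongly monotone, and it can even have several saddle points (Example 5).

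In this paper we prove the theorem from three observations.

1. If information sets are weighted by their reach probabilities under an equilibrium, no saddle point is farther from that equilibrium than its reference. The same inequality makes the steps between successive saddle points tend to zero.
2. Once these steps are small, the regret against the current saddle point is at least a constant times $E_T$, the sum of the squared distances from the first $T$ iterates to that point.
3. Regret matching keeps the same regret below a constant times $1+\sqrt{E_T}$.

Hence $E_T$ is bounded and the iterates converge. Appendices A and B contain the entire proof. Section 5 and Appendices C and D are supplements that it does not use.

## 2 Related Work

### 2.1 Last-Iterate Convergence Algorithms

The RT framework is due to Perolat et al. [13], and Liu et al. [9] obtained last-iterate guarantees for a regularized, mirror-descent version of Counterfactual Regret Minimization (CFR). Ren et al. [14] rewrite regret matching as mirror descent [6], import an estimate from an early version of [11], and invoke metric subregularity [19]. They then apply the resulting normal-form statements at each information set, without estimating the interaction between information sets. A companion paper [15] takes the same approach through mirror descent. We use none of these steps.

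The closest proof is that of Meng et al. [11, Theorem 4.1]. They show that CFR+ converges within one stage when the regularizer acts on sequence-form strategies, which makes the stage strongly monotone. They first analyze mirror descent with a restricted step size and then remove the restriction by rescaling. For convergence across stages they refer to other work. The idea of inserting the saddle point's regret vector into the potential is theirs, and our Lemma 8 is a completed-square form of it. This form has a coordinatewise proof, involves no step size, and also covers plain regret matching.

Our argument across stages is the classical one for the proximal point method [10, 16]. Weighting by equilibrium reach probabilities appears in [13] and in the weighted Minty condition of Zhang et al. [20]. Dewasurendra and Jayawardhana [3] give a related bound on the regret of Regret Matching+ in terms of the variation of the utilities. The last-iterate results in [2, 12] concern extragradient and predictive variants of regret matching.

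### 2.2 Nash Equilibrium Refinement Algorithms

Farina et al. [4] adapted regret matching to perturbed games by running it on the vertices of the perturbed simplex, and RTCFR uses their construction. Kroer et al. [8] solve perturbed games by smoothing. Ren et al. also propose a rule for decreasing $\epsilon$ during training. Their main theorem concerns a fixed $\epsilon$, and so does this paper.

## 3 Preliminaries

### 3.1 Mathematical Notational Conventions

- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm.
- Vector inequalities, maxima and $[z]^+=\max(z,0)$ are coordinatewise.

### 3.2 Extensive-Form Games and Sequence-Form Strategies

Fix a finite two-player zero-sum EFG with perfect recall. Let $\mathcal I=\mathcal I_1\cup\mathcal I_2$ be its information sets and $A(I)$ the actions at $I$. Let $pI$ be the parent sequence of $I$, that is, the last information set and action of the same player before $I$, or $\emptyset$ if there is none.

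Fix $0<\epsilon<1/\max_I|A(I)|$. The behavioral profiles of the perturbed game $\Gamma^\epsilon$ form the compact convex set
$$\mathcal X=\prod_{I\in\mathcal I}\Big\{x(I)\in\mathbb R^{A(I)}:\ \sum_a x[Ia]=1,\ \ x[Ia]\ge\epsilon\Big\}.$$
The sequence form $q=q(x)$ is given by $q_i[\emptyset]=1$ and $q_i[Ia]=q_i[pI]\,x[Ia]$. Player $i$ receives $u_i(x)=q_i^\top U_i\,q_{-i}$, where $U_2=-U_1^\top$. We write $u=u_1$.

For $I\in\mathcal I_i$, put $\pi_x(I)=q_i(x)[pI]$. Let $d$ be the largest number of actions that a player takes before one of that player's own information sets. Each $\pi_x(I)$ is a product of at most $d$ coordinates of $x$, so
$$\epsilon^d\le\pi_x(I)\le1,\qquad |\pi_x(I)-\pi_y(I)|\le d\,\|x-y\|. \tag{1}$$
Every $y\in\mathcal X$ therefore defines an inner product and a norm:
$$\langle w,z\rangle_y=\sum_{I\in\mathcal I}\pi_y(I)\,\langle w(I),z(I)\rangle,\qquad \|z\|_y^2=\langle z,z\rangle_y .$$

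### 3.3 Nash Equilibrium and Refinements

Let $G(x,y)=u(y_1,x_2)-u(x_1,y_2)$. This is the sum of the players' gains from deviating unilaterally from $x$ to $y$, and $G(x,y)=-G(y,x)$.

**Definition 1 ($\epsilon$-EFPE).** A profile $e\in\mathcal X$, or its sequence form, is an $\epsilon$-EFPE if it is an NE of $\Gamma^\epsilon$, that is, if $G(e,y)\le0$ for all $y\in\mathcal X$. We call such a profile an *equilibrium*.

### 3.4 Counterfactual Values

The counterfactual values [21] at $x$ are defined bottom-up over the sequences $\sigma$ of player $i$, including the empty one:
$$v_x[\sigma]=\big(U_i\,q_{-i}(x)\big)[\sigma]+\sum_{I\in\mathcal I_i:\ pI=\sigma}\langle v_x(I),x(I)\rangle . \tag{2}$$
Here $v_x(I)=(v_x[Ia])_{a\in A(I)}$. These values are polynomials in $x$.

## 4 Convergence of RTCFR in Perturbed Games

### 4.1 RTCFR for Perturbed Extensive-Form Games

We recall Algorithm 1 of [14] with $\epsilon$ fixed. Given a weight $\mu>0$ and a reference $x^r\in\mathcal X$, the RT counterfactual values are
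$$\tilde v_x(I)=v_x(I)+\mu\big(x^r(I)-x(I)\big).$$
Let $B(I)=(1-\epsilon|A(I)|)\,\mathrm{Id}+\epsilon\mathbf 1\mathbf 1^\top$. Then $x(I)=B(I)\hat x(I)$ for a unique probability vector $\hat x(I)$. The instantaneous regret is
$$r_x(I)=B(I)^\top\tilde v_x(I)-\langle\tilde v_x(I),x(I)\rangle\mathbf 1,$$
so that
$$\langle r_x(I),\hat y(I)\rangle=\langle\tilde v_x(I),\,y(I)-x(I)\rangle\qquad\text{for all }y\in\mathcal X. \tag{3}$$

Write $r^t=r_{x^t}$. All information sets update simultaneously, by Regret Matching (RM) [7] or Regret Matching+ (RM+) [18]:
$$R^t=\begin{cases}R^{t-1}+r^t&\text{(RM)},\\ [R^{t-1}+r^t]^+&\text{(RM+)},\end{cases}\qquad \hat x^{t+1}(I)=\frac{[R^t(I)]^+}{\|[R^t(I)]^+\|_1}. \tag{4}$$
If the denominator is zero, $\hat x^{t+1}(I)$ is uniform. A *run* may start from any pair $(x^1,R^0)$ in which each $[R^0(I)]^+$ is a nonnegative multiple of $\hat x^1(I)$. This includes zero regrets and any state inherited from an earlier stage.

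**Definition 2 (Saddle Point).** A profile $s\in\mathcal X$ is a saddle point of the RT-BSPP with reference $x^r$ if
$$\langle\tilde v_s(I),\,y(I)-s(I)\rangle\le0\qquad\text{for all }I\in\mathcal I,\ y\in\mathcal X. \tag{5}$$
By (3), this is equivalent to $r_s\le0$.

Saddle points exist. Indeed, the solutions of (5) are the fixed points of the continuous map $x\mapsto\operatorname{Proj}_{\mathcal X}(x+\tilde v_x)$, and by Brouwer's theorem a continuous self-map of a nonempty compact convex subset of Euclidean space has a fixed point. This also applies when $\mu=0$.

In a normal-form game, (5) is the optimality condition of
$$\max_{x_1}\min_{x_2}\ u(x)-\tfrac\mu2\|x_1-x_1^r\|^2+\tfrac\mu2\|x_2-x_2^r\|^2 .$$
On a tree, it imposes that condition at each information set, as RTCFR does. The limit of any convergent run satisfies (5), as we check after Lemma 8. One could instead read the RT-BSPP as a regularized problem in sequence form. Appendix D shows that the main theorem holds under that reading too.

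### 4.2 Convergence Guarantees

We first treat a single stage.

**Theorem 3 (Convergence Within an RT-BSPP).** *Let $s$ be a saddle point for the reference $x^r$, and suppose that*
$$d\,\|x^r-s\|<\epsilon^d. \tag{6}$$
*Then every run satisfies $\sum_{t\ge1}\|x^t-s\|^2<\infty$. In particular, $q(x^t)\to q(s)$ and $\min_{t\le T}\|q(x^t)-q(s)\|=O(1/\sqrt T)$.*

Now let $x^{r,n}$, $x^{*,n}$ and $x^{t,n}$ denote the reference, a saddle point and the iterates of the $n$-th RT-BSPP. Write $q^{*,n}$ and $q^{t,n}$ for the sequence forms. Ren et al. state their guarantee in the regime where $T\to\infty$ within each stage and
$$x^{r,n+1}=x^{*,n}. \tag{7}$$
See the paragraph after Theorem 11 in [14], and Assumption 1 in [15]. The next result is their main theorem.

**Theorem 4 (Asymptotic Last-Iterate Convergence of RTCFR).** *Let $\mu>0$ and $x^{r,1}\in\mathcal X$ be arbitrary, and let $(x^{*,n})$ be any sequence of saddle points satisfying (7). Then $(q^{*,n})$ is bounded and converges to an $\epsilon$-EFPE $q^*$ of $\Gamma^\epsilon$. For all sufficiently large $n$, every run of the $n$-th stage converges to $q^{*,n}$. Hence*
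$$\lim_{n\to\infty}\ \lim_{t\to\infty}q^{t,n}=q^*.$$

The inner limit is taken along all iterates, not only the best ones. A normal-form game has $d=0$, so (6) always holds there. Thus the normal-form Theorems 8 and 9 of [14] follow as special cases for RM and RM+. Appendix D adds discounted regret matching with exponent $\alpha>1$.

## 5 RTCFR with Finite Stages

### 5.1 Challenges of the Early Stages

Let $V=\max_{x\in\mathcal X}\|v_x\|$. Taking $y=x^r$ in (5) and summing over $I$ gives $\|x^r-s\|\le V/\mu$. So Theorem 3 applies to every stage when
$$\mu>d\,V\epsilon^{-d}. \tag{8}$$
For smaller $\mu$, hypothesis (6) cannot simply be deleted.

**Example 5.** Player 1 continues with probability $p_1$ and, after continuing, takes the first of two actions with probability $p_2$. Player 2 observes nothing and takes the first of two actions with probability $p_3$. Put $z=10p_3-5$, and choose the leaf payoffs so that
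$$u=p_1h+0.0055z,\qquad h=(p_2-1.1)z+0.4p_2-0.8325 .$$
Take $\epsilon=0.01$, $\mu=1/2$ and the uniform reference. At an interior point, (5) reads
$$p_1-\tfrac12=h,\qquad p_2-\tfrac12=z+0.4,\qquad p_3-\tfrac12=-10\big(p_1(p_2-1.1)+0.0055\big).$$
The points $(0.02,0.85,0.495)$, $(0.0275,0.9,0.5)$ and $(0.04,0.95,0.505)$ all solve this system. A run can converge to at most one of them.

We do not prove that every early stage converges when (8) fails. In particular, we do not claim the auxiliary Theorem 10 of [14] for arbitrary references and weights. Theorem 4 does not need it.

### 5.2 Finite Stage Lengths

The idealization (7) can nevertheless be removed for every $\mu$. Stop stage $n$ after $T_n$ iterations, keep the regrets, and set $x^{r,n+1}=x^{1,n+1}=x^{T_n+1,n}$, as the algorithm does.

**Theorem 6 (Convergence with Finite Stages).** *For every $\mu>0$ and every initialization, there are finite lengths $T_n$, exceeding any prescribed lower bounds, such that $q^{T_n+1,n}$ converges to an $\epsilon$-EFPE. After finitely many stages, it suffices that each $T_n$ be large enough given the earlier choices. Under (8), this suffices from the first stage.*

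## 6 Conclusion and Future Work

The last-iterate convergence of RTCFR follows from the regret decomposition and a shifted version of the usual regret-matching potential. The interaction between information sets contributes a single error term, which becomes harmless as the references settle.

Three questions remain: whether early stages can cycle when $\mu$ is small, whether Theorem 6 holds with an explicit schedule, and whether the proof extends to the alternating updates used in the experiments of [14].

## Appendix A. Proof of Theorem 3

We need two lemmas. The first is the standard regret decomposition [5, 21], also used in [11, Lemma 4.3].

**Lemma 7 (Regret Decomposition).** *For all $x,y\in\mathcal X$, we have $G(x,y)=\langle v_x,\,y-x\rangle_y$.*

*Proof.* Multiply (2) by $q_i(y)[\sigma]$ and sum over the sequences of player $i$. This gives
$$v_x[\emptyset]+\sum_{I\in\mathcal I_i}\pi_y(I)\,\langle v_x(I),\,y(I)-x(I)\rangle=u_i(y_i,x_{-i}).$$
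The case $y=x$ shows that the first term is $u_i(x)$. Add the two players' equations and use $u_1+u_2=0$. ∎

**Lemma 8 (Shifted Regret Bound).** *Fix a run and an information set, which we omit from the notation. For every vector $c\le0$, every action $a$ and every $T\ge1$,*
$$\sum_{t=1}^T r^t[a]\ \le\ \|R^0\|+\big\|[R^0]^+-c\big\|+\Big(\sum_{t=1}^T\|r^t-c\|^2\Big)^{1/2}.$$

*Proof.* Put $P^t=[R^t]^+$. Since $P^{t-1}$ is a multiple of $\hat x^t$, (3) gives $\langle P^{t-1},r^t\rangle=0$. Both rules in (4) satisfy $P^t\le[P^{t-1}+r^t]^+$, so
$$0\le P^t-c\le\max(P^{t-1}+r^t-c,\ -c).$$
Squaring and summing over coordinates, and then using the orthogonality, gives
$$\|P^t-c\|^2\le\|P^{t-1}+r^t-c\|^2+\|c\|^2=\|P^{t-1}-c\|^2+\|r^t-c\|^2 .$$
Hence $\|P^T-c\|\le\|P^0-c\|+(\sum_{t\le T}\|r^t-c\|^2)^{1/2}$. Both rules also satisfy $r^t\le R^t-R^{t-1}$, so $\sum_{t\le T}r^t\le R^T-R^0\le(P^T-c)-R^0$. ∎

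The choice $c=0$ gives the usual $O(\sqrt T)$ regret bound. If a run converges to $s$, dividing this bound by $T$ gives $r_s\le0$, so $s$ is a saddle point.

*Proof of Theorem 3.* Put $E_T=\sum_{t\le T}\|x^t-s\|^2$. We bound the regret against $s$ from below and from above.

**Step 1: Lower bound.** Let $x\in\mathcal X$, and put $z=s-x$ and $w=x^r-s$. Apply Lemma 7 twice, and then (5) with $y=x$, weighted by $\pi_x$:
$$\langle v_x,z\rangle_s=G(x,s)=-G(s,x)=\langle v_s,z\rangle_x\ge-\mu\langle w,z\rangle_x .$$
Since $\tilde v_x=v_x+\mu w+\mu z$, it follows from (1) and the Cauchy–Schwarz inequality that
$$\langle\tilde v_x,z\rangle_s\ \ge\ \mu\big(\|z\|_s^2+\langle w,z\rangle_s-\langle w,z\rangle_x\big)\ \ge\ \kappa\|z\|^2, \tag{9}$$
where $\kappa=\mu(\epsilon^d-d\|w\|)$. By (6), $\kappa>0$.

**Step 2: Upper bound.** The polynomial map $x\mapsto r_x$ is $L$-Lipschitz on $\mathcal X$ for some $L$. Sum (9) over $x=x^1,\dots,x^T$ and use (3). Then apply Lemma 8 at each $I$ with $c=r_s(I)\le0$:
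$$\kappa E_T\ \le\ \sum_{I\in\mathcal I}\pi_s(I)\Big\langle\sum_{t=1}^Tr^t(I),\ \hat s(I)\Big\rangle\ \le\ C+|\mathcal I|\,L\sqrt{E_T},$$
where $C$ does not depend on $T$. Hence $E_T$ is bounded. The claims about $q$ follow because $x\mapsto q(x)$ is Lipschitz. ∎

## Appendix B. Proof of Theorem 4

Any solution $e$ of (5) with $\mu=0$ is an equilibrium, since Lemma 7 gives $G(e,y)=\langle v_e,y-e\rangle_y\le0$ for all $y$. In particular, equilibria exist.

**Step 1: One stage.** Let $e$ be an equilibrium and $s$ a saddle point for a reference $x^r$. By Lemma 7 and (5) with $y=e$, weighted by $\pi_e$,
$$0\le G(s,e)=\langle v_s,\,e-s\rangle_e\le\mu\langle s-x^r,\,e-s\rangle_e .$$
Expanding $\|(e-s)+(s-x^r)\|_e^2$ therefore gives
$$\|s-e\|_e^2+\|s-x^r\|_e^2\le\|x^r-e\|_e^2 . \tag{10}$$

**Step 2: The saddle points.** By (7) and (10), the distance $\|x^{*,n}-e\|_e$ is nonincreasing in $n$ for every equilibrium $e$. Summing (10) over $n$ shows that $x^{*,n}-x^{r,n}\to0$.

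Let $x^*$ be a cluster point of $(x^{*,n})$ in the compact set $\mathcal X$. Passing to the limit in (5) shows that $x^*$ solves (5) with $\mu=0$, so it is an equilibrium. We may therefore take $e=x^*$. The sequence $\|x^{*,n}-x^*\|_{x^*}$ is nonincreasing and has a subsequence tending to zero, so $x^{*,n}\to x^*$. Hence $q^{*,n}$ is bounded and converges to the $\epsilon$-EFPE $q^*=q(x^*)$.

**Step 3: The iterates.** Since $x^{*,n}-x^{r,n}\to0$, condition (6) holds for all large $n$. For these $n$, Theorem 3 gives $\lim_{t\to\infty}q^{t,n}=q^{*,n}$, which tends to $q^*$. ∎

## Appendix C. Proof of Theorem 6

Let $\mathcal N$ be the set of $x\in\mathcal X$ such that $d\|x-e\|_e<\epsilon^{3d/2}$ for some equilibrium $e$. It is open in $\mathcal X$ and contains every equilibrium. If $x^r\in\mathcal N$, then (1) and (10) show that each of its saddle points lies in $\mathcal N$ and satisfies (6).

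**Step 1: Reaching $\mathcal N$.** By compactness, there is $g>0$ such that $\max_yG(x,y)\ge g$ for all $x\in\mathcal X\setminus\mathcal N$. Fix an equilibrium $e$, and consider a run with reference $x^r\notin\mathcal N$. Put
$$\varphi_y(x)=\langle\tilde v_x,\,y-x\rangle_y=G(x,y)+\mu\langle x^r-x,\,y-x\rangle_y .$$
This is a polynomial in $(x,y,x^r)$. It is thus $K$-Lipschitz in $x$ for the norm $\|\cdot\|_e$, with $K>0$ independent of $y$ and $x^r$. By (3) and Lemma 8 with $c=0$,
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\varphi_y(x^t)\le0\qquad\text{for all }y\in\mathcal X. \tag{11}$$

First choose $y$ with $\varphi_y(x^r)=G(x^r,y)\ge g$. Then $\varphi_y(x^t)\ge g-K\|x^t-x^r\|_e$, so (11) and Jensen's inequality give
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\|x^t-x^r\|_e^2\ge\theta:=(g/K)^2 .$$
Next choose $y=e$. Since $G(x,e)\ge0$,
$$\varphi_e(x)\ge\tfrac\mu2\big(\|x-e\|_e^2+\|x-x^r\|_e^2-\|x^r-e\|_e^2\big).$$
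Together with (11), the last two displays give
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\|x^t-e\|_e^2\le\|x^r-e\|_e^2-\theta .$$
So there are arbitrarily large $T$ with $\|x^{T+1}-e\|_e^2\le\|x^r-e\|_e^2-\theta/2$. End the stage at such a $T$. Since $\theta$ does not depend on the stage, the reference enters $\mathcal N$ after finitely many stages.

**Step 2: Convergence inside $\mathcal N$.** If $x^{r,n}\in\mathcal N$, Theorem 3 shows that the run converges to a saddle point $x^{*,n}\in\mathcal N$. Every sufficiently large $T_n$ then gives $x^{r,n+1}\in\mathcal N$ and $\|x^{r,n+1}-x^{*,n}\|\le2^{-n}$. Put $D=2\operatorname{diam}\mathcal X$. By (10), every equilibrium $e$ satisfies
$$\|x^{r,n+1}-e\|_e^2+\|x^{*,n}-x^{r,n}\|_e^2\le\|x^{r,n}-e\|_e^2+D\,2^{-n}.$$
Summing over $n$ gives $x^{*,n}-x^{r,n}\to0$. As in Appendix B, any cluster point $x^*$ of the references is an equilibrium. The sequence $\|x^{r,n}-x^*\|_{x^*}^2+D\,2^{1-n}$ is eventually nonincreasing and has a subsequence tending to zero. Hence $x^{T_n+1,n}=x^{r,n+1}\to x^*$.

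Under (8), every stage converges. Step 2 then applies from $n=1$, with no need for membership in $\mathcal N$. ∎

## Appendix D. Two Variants

**Sequence-form saddle points.** Suppose that $q^{*,n}=q(x^{*,n})$ is instead defined as the saddle point of
$$q_1^\top U_1q_2-\tfrac\mu2\|q_1-q_1^{r,n}\|^2+\tfrac\mu2\|q_2-q_2^{r,n}\|^2$$
on the polytope $q(\mathcal X)$, where $q^{r,n}=q(x^{r,n})$ and (7) holds. Its optimality conditions give
$$G(x^{*,n},y)\le\mu\langle q^{*,n}-q^{r,n},\ q(y)-q^{*,n}\rangle\qquad\text{for all }y\in\mathcal X. \tag{12}$$
Taking $y$ to be an equilibrium yields (10) for the Euclidean norm on sequence forms. So $q^{*,n}-q^{r,n}\to0$, every cluster point is an equilibrium by (12), and the monotonicity of distances gives $q^{*,n}\to q(x^*)$ for an equilibrium $x^*$.

Since $\epsilon>0$, it follows that $x^{r,n}\to x^*$. By (10) with $e=x^*$, any solutions $s^n$ of (5) for these references also tend to $x^*$, and so they satisfy (6) for large $n$. Theorem 3 now gives $\lim_n\lim_tq^{t,n}=\lim_nq(s^n)=q(x^*)$.

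**Discounted regret matching.** The rule of [1] multiplies the positive coordinates of $R^{t-1}+r^t$ by $t^\alpha/(t^\alpha+1)$ and the negative coordinates by $t^\beta/(t^\beta+1)$. The inequality $P^t\le[P^{t-1}+r^t]^+$ still holds, so the bound on $\|P^t-c\|$ in the proof of Lemma 8 is unchanged. The last step of that proof becomes
$$r^t\le R^t-R^{t-1}+t^{-\alpha}P^t .$$
For $\alpha>1$, Lemma 8 therefore holds with its right side multiplied by the finite constant $1+\sum_{t\ge1}t^{-\alpha}$. Theorems 3, 4 and 6 follow for every $\alpha>1$ and every $\beta$, including the standard choice $(\alpha,\beta)=(3/2,0)$. We make no claim for $\alpha\le1$.
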